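\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\hE}{\hat E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On Quadratic Storage Functions and Linear Quadratic Duality without Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

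\begin{abstract}
For a controllable linear system, dissipativity with a quadratic supply rate can always be certified by a quadratic storage function. This paper determines what remains of this theorem of Willems for arbitrary systems, in continuous and discrete time. We prove that a quadratic storage function exists whenever a continuous one does. It can be chosen positive definite if the given function is positive definite, and positive semidefinite if the given function is convex. These statements are sharp. Continuity cannot be dropped, and nonnegativity can replace convexity for all systems with a given uncontrollable part if and only if that part is antistable. In particular, Willems' theorem fails for stabilizable systems. The main tool is a comparison theorem for the nonstrict Riccati inequality that assumes only solvability. It also gives the exact value of the Lagrange dual of the linear quadratic regulator for every plant and every initial covariance.
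\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) and the theory of dissipative systems rest on the same linear matrix inequality (LMI), the algebraic Riccati inequality \cite{W71}. In LQR it is the constraint of the Lagrange dual. Watanabe and Zheng \cite{WZ26,WZ25} recently used it to prove strong duality for the nonconvex LQR problem with a possibly singular initial covariance, and in \cite{WZ26} they treat both time domains through one linear operator $\Psi$. Their proof depends on the \emph{comparison theorem} \cite{LR}: for a stabilizable plant, the inequality has a greatest solution. In dissipativity theory, the solutions of the inequality are the quadratic storage functions. Willems \cite{W72} showed that a controllable system with a nonnegative storage function has a nonnegative quadratic one. This is why dissipativity is tested by an LMI.

Removing controllability from this theory is a long-standing problem, to which Willems himself returned \cite{CWB,W07}; see \cite{HB} for an account. Hughes \cite{H17,H18} solved it for the supply rates of passivity and non-expansiveness. For general supply rates, the existing work studies the LMI itself, or takes storage functions to be quadratic by definition. Solvability was examined under conditions on the uncontrollable modes in \cite{FP,PB}, and for single-input single-output systems in \cite{CWB}. Scherer \cite{S95a,S95b} allowed uncontrollable modes on the imaginary axis and asked when arbitrarily large solutions exist. Bounds on the solution set are also studied in \cite{DP}. To our knowledge, two basic questions have remained open. Does a storage function of an uncontrollable system imply a quadratic one? And what replaces the greatest solution when the plant is arbitrary?

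We answer both questions in both time domains. First, a continuous storage function always implies a quadratic one, and positive definiteness and convexity can be preserved (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). No assumption is made on the plant or the supply rate. Second, nonnegativity alone cannot be preserved. Every uncontrollable mode that is stable or lies on the stability boundary gives rise to a counterexample, while antistable modes do not (Theorem~\ref{th:sharp}). Finally, whenever the Riccati inequality is solvable, the supremum of its solutions is a quadratic form on a subspace and $+\infty$ elsewhere, and single solutions approach it in all directions at once (Theorem~\ref{th:comp}). This supremum is the cost of a control problem with both endpoints relaxed. We thereby obtain a strong duality theorem that holds even when the usual primal problem is infeasible and the dual value is finite.

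Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:comp} proves the comparison theorem, Section~\ref{sec:storage} proves the results on storage functions, and Section~\ref{sec:concl} concludes. The appendices contain a factorization lemma and the counterexamples.

\section{Problem formulation}\label{sec:form}

We first describe the two time domains in a common notation and then state the problem.

\subsection{Continuous-time and discrete-time dissipativity}

Consider the continuous-time (CT) or discrete-time (DT) system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu\quad\text{or}\quad x(t+1)=Ax(t)+Bu(t),
\end{equation}
with $x\in\R^n$ and $u\in\R^m$. Inputs are piecewise continuous in CT. We write $v=(x,u)$, $E=[I\;\,0]$ and $F=[A\;\,B]$. For a Hermitian matrix $Y$ we write $Y[x]=x^*Yx$.

The stability boundary $\T$ is the imaginary axis in CT and the unit circle in DT. A point off $\T$ is \emph{stable} or \emph{antistable} according to the side on which it lies. The \emph{uncontrollable part} of \eqref{eq:sys} is the map induced by $A$ on the quotient by the reachable subspace. Its eigenvalues are the \emph{uncontrollable modes}.

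Let $M\in\mathbb S^{n+m}$ be any symmetric matrix. The supply along a trajectory on $[0,T]$ is
\[
J_T(v)=\int_0^T M[v(t)],
\]
where $\int_0^T$ means $\sum_{t=0}^{T-1}$ in DT. A function $f:\R^n\to\R$ is a \emph{storage function} if
\begin{equation}\label{eq:diss}
f(x(T))-f(x(0))\le J_T(v)
\end{equation}
for all $T\ge0$ and all trajectories. We do not include a sign in this definition. The system is dissipative in the sense of \cite{W72} if it has a nonnegative storage function.

\subsection{A unified Riccati inequality}

Following \cite{WZ26} (see also \cite{IH}), let
\[
\Psi^*(P)=\begin{bmatrix}0&P\\P&0\end{bmatrix}\ \text{(CT)},\qquad
\Psi^*(P)=\begin{bmatrix}P&0\\0&-P\end{bmatrix}\ \text{(DT)},
\]
and define
\[
\delta P=\begin{bmatrix}F\\E\end{bmatrix}^*\Psi^*(P)\begin{bmatrix}F\\E\end{bmatrix},\qquad U(P)=M+\delta P .
\]
Thus $(\delta P)[v]$ is the derivative, or the one-step difference, of $P[x]$ along \eqref{eq:sys}. We use $\delta$ in the same sense for other functions of the state. Along every trajectory,
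\begin{equation}\label{eq:id}
\int_0^T U(P)[v]=J_T(v)+P[x(T)]-P[x(0)].
\end{equation}
The solution set of the Riccati inequality is
\[
\cP=\{P=P^*:\ U(P)\succeq0\}.
\]
A quadratic form $S[x]$ is a storage function exactly when $-S\in\cP$. For a random initial state $x_0$ with $W=\mathbb E[x_0x_0^\tr]$, let
\begin{equation}\label{eq:dual}
d^\star=\sup_{P\in\cP}\ \langle P,W\rangle .\tag{Dual}
\end{equation}
For $M=\diag(Q,R)$ this is the Lagrange dual of LQR in \cite{WZ26}.

\subsection{Problem statement}

In the classical theory, quadratic storage functions and dual optimal solutions are built from the optimal cost of steering the state to or from the origin. For a general plant such steering is impossible, and the construction is not available.

\begin{problem}
With no assumption on $(A,B,M)$, determine when a storage function can be replaced by a quadratic one of the same sign, and find the supremum of $\cP$ and the value of \eqref{eq:dual}.
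\end{problem}

\section{Quadratic storage functions and strong duality}\label{sec:results}

This section states the results. The proofs follow in Sections~\ref{sec:comp} and~\ref{sec:storage}.

\subsection{From continuous to quadratic storage functions}

\begin{theorem}[Quadratic storage]\label{th:main}
Let $(A,B,M)$ be arbitrary, and let $f$ be a continuous storage function. Then:
\begin{enumerate}
\item There is a quadratic storage function.
\item Let $S_0\in\mathbb S^n$, and suppose that every line through the origin contains a point $x$ with $f(x)-f(0)>S_0[x]$. Then there is a quadratic storage function $S[x]$ with $S\succ S_0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For arbitrary $(A,B,M)$:
\begin{enumerate}
\item The LMI $U(-S)\succeq0$, $S\succ0$ is feasible if and only if there is a continuous positive definite storage function.
\item The LMI $U(-S)\succeq0$, $S\succeq0$ is feasible if and only if there is a convex storage function.
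\item If there is a continuous nonnegative storage function, then $U(-S)\succeq0$, $S\succ-\epsilon I$ is feasible for every $\epsilon>0$.
\end{enumerate}
\end{corollary}

The supply rate is not perturbed in any of these statements, and $f$ need not be differentiable. Continuity, however, is essential.

\begin{example}[A free particle]\label{ex:particle}
Let $x=(p,q)\in\R^2\times\R^2$ with $\delta p=q$ and $\delta q=0$. Write $p\times q=p_1q_2-p_2q_1$. Since $p(T)=p(0)+Tq$, the supply rate $p\times q+\delta|p|^2$ has total supply
\[
p(0)\times p(T)+|p(T)|^2-|p(0)|^2\ge-\tfrac54|p(0)|^2 .
\]
Its available storage $f_a(x(0))=\sup_{T\ge0}(-J_T)$ is therefore a storage function with $0\le f_a\le\frac54|p|^2$. Hence the supply rate $p\times q+2\delta|p|^2$ has the storage function $f=f_a+|x|^2$, and $|x|^2\le f\le3|x|^2$.

It has no continuous storage function of any sign. Otherwise $p\times q$ would have one, say $h$. Moving from $p=a$ to $p=b$ with $q=(b-a)/T$ and letting $T\to\infty$ gives $h(b,0)-h(a,0)\le a\times b$. Taking $a=0$ or $b=0$ shows that $h(\cdot,0)$ is constant. Then $a\times b\ge0$ for all $a,b$, which is false. \hfill$\square$
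\end{example}

The next result says exactly when $\epsilon$ can be removed from Corollary~\ref{cor:main}.

\begin{theorem}[Range of Willems' theorem]\label{th:sharp}
For a real square matrix $A_u$, the following are equivalent.
\begin{enumerate}
\item For every system with uncontrollable part $A_u$ and every $M$, the existence of a continuous nonnegative storage function implies that of a nonnegative quadratic one.
\item All eigenvalues of $A_u$ are antistable.
\end{enumerate}
\end{theorem}

The counterexamples have explicit, locally Lipschitz storage functions. A stable $A_u$ gives a stabilizable dissipative system that fails the standard LMI test for dissipativity.

\subsection{The comparison theorem and strong duality}

Define the optimal cost with relaxed endpoints by
\begin{equation}\label{eq:V}
V(\xi)=\lim_{\epsilon\downarrow0}\ \inf\big\{J_T(v):|x(0)-\xi|\le\epsilon,\ |x(T)|\le\epsilon\big\}.
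\end{equation}
The infimum is over all $T\ge0$ and all trajectories, with $\inf\emptyset=+\infty$. Perturbing the initial state in this way is the idea behind prolongations in topological dynamics \cite{AS}.

\begin{theorem}[Comparison and strong duality]\label{th:comp}
Suppose that $\cP\neq\emptyset$. Then:
\begin{enumerate}
\item $V$ is a quadratic form on a subspace $\cX$ and equals $+\infty$ off $\cX$.
\item For $P_0\in\mathbb S^n$, some $P\in\cP$ satisfies $P\succ P_0$ if and only if $P_0[x]<V(x)$ for all $x\ne0$.
\item $d^\star=\mathbb E[V(x_0)]$ for every $W\succeq0$.
\end{enumerate}
\end{theorem}

For LQR weights we have $0\in\cP$, so the theorem applies to every plant. If $(A,B)$ is stabilizable, then $\cX=\R^n$ and $V$ is the greatest element of $\cP$, as in \cite{LR,WZ26}. In general $\cX$ can be larger than the stabilizable subspace.

\begin{example}
Let $\dot x_1=x_2$, $\dot x_2=0$, $B=0$, $Q=0$, $R=1$ and $x_0=(1,0)$. The equation $AX+XA^\tr+W=0$ forces $X_{22}=0$ and $X_{12}=-\frac12$, so it has no solution $X\succeq0$. The primal problem of \cite{WZ26} is thus infeasible. Yet $U(P)\succeq0$ forces $P_{11}=0$, so $d^\star=0$. The trajectories $x_1(t)=1-t/T$ show that $V(x_0)=0$ as well. \hfill$\square$
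\end{example}

We outline the proofs. For Theorem~\ref{th:comp}, we start from a solution for which $U(P)$ has maximal rank, as in facial reduction \cite{BW}. The Riccati iteration handles every direction except those reached by undamped motions of zero cost. For these we prove an alternative: either a slow trajectory leads to the origin at vanishing cost, or an explicit solution is arbitrarily large in that direction. For Theorem~\ref{th:main}, we add the uncontrollable modes one at a time. On $\T$, continuity of $f$ yields a sign condition on power series, and this condition implies a local spectral factorization.

\section{Proof of the comparison theorem}\label{sec:comp}

We allow complex data and trajectories, and Hermitian $P$. This covers real data. Indeed, $P\in\cP$ then implies $\re P\in\cP$, and $f(\re x)+f(\im x)$ is a storage function of the complexified system. If $\cP\ne\emptyset$, splitting trajectories into real and imaginary parts shows that the complex version of \eqref{eq:V} is at least $V(\re x)+V(\im x)$ and agrees with $V$ on real vectors.

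\subsection{Central solutions}

Call $P\in\cP$ \emph{central} if $U(P)$ has maximal rank among all solutions. By convexity, $\ker U(P)\subseteq\ker U(P')$ then holds for all $P'\in\cP$. Central solutions are dense in $\cP$. For real data, the real part of a central solution is central.

By \eqref{eq:id}, replacing $M$ by $U(P)$ subtracts $P$ from $\cP$ and from $V$, and adds $P[x]$ to every storage function. If $\cP\neq\emptyset$, we can therefore arrange that $0$ is central:
\begin{equation}\label{eq:central}
M=L^*L,\qquad\ker L\subseteq\ker U(P)\ \text{ for all }P\in\cP .
\end{equation}

\begin{lemma}\label{lem:rank}
Under \eqref{eq:central}, the matrix $\Sigma(s)=\left[\begin{smallmatrix}F-sE\\L\end{smallmatrix}\right]$ has the same rank at all $s\in\C\setminus\T$. In DT this is also the rank of $\Sigma(\infty)=\left[\begin{smallmatrix}E\\L\end{smallmatrix}\right]$.
\end{lemma}

\begin{proof}
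Let $q$ be a row vector such that $q(F-sE)$, or $qE$ if $s=\infty$, lies in the row space of $L$. Put $a=qFv$ and $b=qEv$. Then $\delta(q^*q)$ is the form $2\re\bar ab$ or $|a|^2-|b|^2$. It is definite on the line $a=sb$ (on $b=0$ if $s=\infty$). By Finsler's lemma, for a suitable sign and some $C,c>0$,
\[
\big(CM\pm\delta(q^*q)\big)[v]\ge c(|a|^2+|b|^2).
\]
So $\pm q^*q/C\in\cP$, and by \eqref{eq:central} both $qE$ and $qF$ lie in the row space of $L$. Hence the space of such $q$ does not depend on $s$.
\end{proof}

\subsection{Slow trajectories and large solutions}

Fix $\lambda\in\T$ and put
\[
(D,\hE)=\begin{cases}(F-\lambda E,\ E)&\text{(CT)}\\[1pt]
(\bar\lambda F-E,\ \tfrac12(\bar\lambda F+E))&\text{(DT)}.\end{cases}
\]
In both time domains,
\begin{equation}\label{eq:leibniz}
\delta P=\hE^*PD+D^*P\hE .
\end{equation}
Let $e_\lambda(t)$ be $e^{\lambda t}$ or $\lambda^t$, and let $\partial$ be the derivative or the forward difference. A \emph{chain} is a sequence $v_0,\dots,v_k$ with $Dv_0=0$ and $Dv_i=Ev_{i-1}$ for $i\ge1$. For a chain and a scalar polynomial $\phi$ of degree at most $k$,
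\begin{equation}\label{eq:arc}
v(t)=e_\lambda(t)\sum_{i=0}^k\partial^i\phi(t)\,v_i
\end{equation}
is a trajectory.

Given a polynomial $\chi(r)=r^{j_0}(1-r)^{j_1}\chi_1(r)$, let $\chi_T(t)=\chi(t/T)$ in CT. In DT let
\[
\chi_T(t)=\chi_1(t/T)\prod_{0\le i<j_0}\frac{t-i}T\prod_{0\le i<j_1}\frac{T+i-t}T .
\]
In both cases,
\begin{equation}\label{eq:slow}
\begin{gathered}
\partial^i\chi_T(0)=0\ \ (i<j_0),\qquad\partial^i\chi_T(T)=0\ \ (i<j_1),\\
T^i\,\partial^i\chi_T(rT)\to\chi^{(i)}(r)\quad(T\to\infty),
\end{gathered}
\end{equation}
where the convergence holds for every $i$, uniformly on $[0,1]$.

For $M=L^*L$, define $\cK_0=\{0\}$, $\cI_0=\C^n$ and
\[
\begin{aligned}
\cK_{b+1}&=\{Ev:\ Lv=0,\ Dv\in\cK_b\},\\
\cI_{b+1}&=\{Dv:\ Ev\in\cI_b\}.
\end{aligned}
\]
The subspaces $\cK_b$ increase and the $\cI_b$ decrease. We write $\cK_b(\lambda)$ and $\cI_b(\lambda)$ when $\lambda$ varies.

\begin{lemma}\label{lem:chains}
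\begin{enumerate}
\item Replacing $E$ by $aE+a'D$ with $a\ne0$ does not change $\cK_b$ or $\cI_b$.
\item If $y\in\cK_b\cap\cI_b$, there are trajectories on $[0,T]$ with $x(0)\to y$, $x(T)\to0$ and $\int_0^T|Lv|^2\to0$ as $T\to\infty$.
\item If $y\in\cK_k$ and $y\in\cK_b+\cI_{b+1}$ for all $b\ge0$, then $y\in\sum_{b\le k}\cK_b\cap\cI_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Use induction on $b$. The new $\cK_{b+1}$ lies in $\cK_{b+1}+\cK_b=\cK_{b+1}$. If $Ev\in\cI_b$, then $Dv\in\cI_b$, and so $(aE+a'D)v\in\cI_b$. Thus $\cI_{b+1}$ lies in the new $\cI_{b+1}$. The reverse inclusions follow by symmetry.

2) Let $b\ge1$. The definitions give a chain $v_0,\dots,v_{2b-1}$ with $Ev_{b-1}=y$ and $Lv_i=0$ for $i<b$. In \eqref{eq:arc}, take $\phi=T^{b-1}\chi_T$ with $\chi=r^{b-1}(1-r)^b/(b-1)!$. By \eqref{eq:slow} the endpoints converge as claimed, and $Lv=O(1/T)$ uniformly.

3) Write $y=y'+y''$ with $y'\in\cK_{k-1}$ and $y''\in\cI_k$. Then $y''\in\cK_k\cap\cI_k$, and this space lies in $\cK_b+\cI_{b+1}$ for every $b$. Apply induction on $k$ to $y'$.
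\end{proof}

The next lemma is the other half of the alternative.

\begin{lemma}\label{lem:large}
Assume \eqref{eq:central}, and let the row vector $z$ annihilate $\cK_b+\cI_{b+1}$. For all $c>0$ and $0<\epsilon\le1$ there is a Hermitian $P$ with
\[
\delta P\succeq-\epsilon M,\qquad P[y]=c|zy|^2\ \text{ for all }y\in E\ker L .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chains} we may define the subspaces using $\hE$. Taking annihilators gives row vectors with $z_0=\zeta_0=z$ and
\[
\begin{aligned}
z_jD&=z_{j+1}\hE\quad(j\ge0),\qquad z_j=0\quad(j>b),\\
\zeta_jD&=\zeta_{j-1}\hE+\ell_j\quad(1\le j\le b),
\end{aligned}
\]
where each $\ell_j$ is in the row space of $L$. Write $\{p,q\}=p^*q+q^*p$ and $\hat z_j=z_j\hE$. By \eqref{eq:leibniz},
\[
\delta\{p,q\}=\{p\hE,qD\}+\{pD,q\hE\}.
\]
For $i\ge1$, let
\[
\begin{aligned}
\Phi_i&=\textstyle\sum_{j=1}^b(-1)^j\{\zeta_j,z_{i+j-1}\},\\
\Gamma_i&=\textstyle\sum_{j=0}^{i-1}(-1)^j\{z_j,z_{2i-1-j}\}.
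\end{aligned}
\]
Their images under $\delta$ telescope:
\[
\begin{aligned}
\delta\Phi_i&=-\{\hat z_0,\hat z_i\}+\textstyle\sum_{j=1}^b(-1)^j\{\ell_j,\hat z_{i+j-1}\},\\
\delta\Gamma_i&=\{\hat z_0,\hat z_{2i}\}+2(-1)^{i-1}\hat z_i^*\hat z_i .
\end{aligned}
\]
Put $Y_0=z^*z+\Phi_1$, and $Y_i=\frac12(-1)^{i-1}(\Gamma_i+\Phi_{2i})$ for $i\ge1$. Then $\delta Y_0$ is a sum of terms $\{\ell,\hat z_k\}$ with $k\ge1$ and $\ell$ in the row space of $L$. For $i\ge1$, $\delta Y_i$ is $\hat z_i^*\hat z_i$ plus such terms with $k\ge2i>i$.

Each such term is bounded below by $-\epsilon'M-C\hat z_k^*\hat z_k$, where $\epsilon'>0$ is arbitrary and $C$ depends on $\epsilon'$. Choosing $c_1,\dots,c_b$ successively large, we obtain $P=cY_0+\sum_{i=1}^bc_iY_i$ with
\[
\delta P\succeq-\epsilon M+\textstyle\sum_{i\ge1}\hat z_i^*\hat z_i .
\]
Thus $P\in\cP$. By \eqref{eq:central}, $z_i\hE$ and $z_iD=\hat z_{i+1}$ vanish on $\ker L$ for $i\ge1$, and hence so does $z_iE$. Every term of $P-cz^*z$ has a factor $z_i$ with $i\ge1$, which proves the last claim.
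\end{proof}

\subsection{Proof of Theorem~\ref{th:comp}}

By \eqref{eq:id}, we have $P[x]\le V(x)$ for all $P\in\cP$. Assume \eqref{eq:central}.

Let $\cS$ be the stabilizable subspace. For $x\in\cS$, let $P^+[x]$ be the infimum of $\int_0^\infty|Lv|^2$ over the exponentially decaying trajectories from $x$. This is a Hermitian form. By dynamic programming and \eqref{eq:id}, it is the greatest solution of the Riccati inequality of the system restricted to $\cS$.

\textbf{Step 1: Reduction to discrete time.}
In CT, choose $\alpha>0$ outside the spectrum of $A$ and put
\[
E_d=(\alpha E-F)/\sqrt{2\alpha},\qquad F_d=(\alpha E+F)/\sqrt{2\alpha}.
\]
Then $\delta P=F_d^*PF_d-E_d^*PE_d$. Since $E_d$ is onto, a change of basis in $v$ gives a DT system with the same $\cP$.

By the first part of Lemma~\ref{lem:chains}, this system has the same $\cK_b$ and $\cI_b$ at the corresponding points $\lambda$ and $(\alpha+\lambda)/(\alpha-\lambda)$. The same argument applies to $\cI_b(\lambda)$ off $\T$, defined with $D=F-\lambda E$. The two exceptional points, $\alpha$ in CT and $-1$ in DT, are not uncontrollable modes. As $\cS$ is the intersection of the $\cI_n(\lambda)$ over all $\lambda$ that are not stable, $\cS$ and $P^+$ are unchanged. In Steps 2--4 we may therefore work in DT.

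\textbf{Step 2: Motions of zero cost.}
Let $\cV$ be the subspace of states from which an infinite trajectory with $Lv\equiv0$ starts; see \cite{TSH} for this standard notion. The vectors $v\in\ker L$ with $Ev,Fv\in\cV$ define a system with state space $\cV$, and they include $\ker\Sigma(s)$ for every $s\in\C$. By Lemma~\ref{lem:rank}, this system has no uncontrollable mode off $\T$. Pole placement gives a feedback that leaves $\cV$ invariant, keeps $Lv=0$ there, and puts all eigenvalues on $\cV$ in $\T$. So every $y\in\cV$ has a trajectory of polynomial growth with $Lv\equiv0$, and
\begin{equation}\label{eq:split}
y=\textstyle\sum_{\lambda\in\T}y_\lambda,\qquad y_\lambda\in\cV\cap\cK_n(\lambda).
\end{equation}

We need two consequences. First,
\begin{equation}\label{eq:orth}
x^*Py=0\qquad(P\in\cP,\ x\in\cS,\ y\in\cV).
\end{equation}
Indeed, $\delta P$ annihilates $\ker L$ by \eqref{eq:central}. Hence $x(t)^*Py(t)$ is constant along the above trajectory from $y$ and an exponentially decaying one from $x$, and it tends to zero.

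Second, $P^+$ vanishes on $\cV\cap\cS$. This subspace is invariant under the feedback, so \eqref{eq:split} holds within the system restricted to $\cS$. For that system, $\cI_b(\lambda)=\cS$ for all $\lambda\in\T$. The trajectories of Lemma~\ref{lem:chains} then give $P^+[y_\lambda]\le0$, while $P^+\succeq0$.

\textbf{Step 3: The Riccati iteration.}
Let $P$ be central and put
\[
\Lambda_T[\xi]=\min\Big\{\textstyle\sum_{t<T}U(P)[v(t)]:\ x(0)=\xi\Big\}.
\]
These forms are positive semidefinite and increase with $T$. Dynamic programming and $\Lambda_T\preceq\Lambda_{T+1}$ give $P+\Lambda_T\in\cP$. We claim that, for $x\in\cS$ and $y\in\cV$,
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}(P+\Lambda_T)[x+y]=P^+[x]+P[y],
\end{equation}
and that the limit is $+\infty$ off $\cS+\cV$.

Since $\ker U(P)=\ker L$, we have $\ker\Lambda_T=\cV$ for $T\ge n$. Applying this to each window of length $n$ shows that every trajectory satisfies
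\begin{equation}\label{eq:obs}
\sum_{t=0}^{T-n}\dist(x(t),\cV)^2\le C\sum_{t<T}U(P)[v(t)].
\end{equation}
The quotient by $\cS+\cV$ is an autonomous system with no stable eigenvalue. It has no nonzero square-summable trajectory, so \eqref{eq:obs} proves the divergence off $\cS+\cV$.

On $\cS$, the form $P^+-P$ is the optimal cost for the weight $U(P)$ over decaying trajectories. It dominates $\Lambda_T$. By Step 2 it vanishes on $\cV\cap\cS$, so it is at most $C'\dist(\cdot,\cV)^2$. By \eqref{eq:obs}, a minimizing trajectory for $\Lambda_T[x]$ has $\dist(x(t),\cV)^2=O(1/T)$ at some time $t\le T$. Switching to a decaying trajectory at that time gives
\[
(P^+-P)[x]\le\Lambda_T[x]+O(1/T).
\]
Together with \eqref{eq:orth} and $\Lambda_Ty=0$, this proves \eqref{eq:limit}.

\textbf{Step 4: Approaching the supremum.}
Consider all row vectors that annihilate $\cK_b(\lambda)+\cI_{b+1}(\lambda)$ for some $\lambda\in\T$ and $b\ge0$. Choose among them a basis of their span, and let $Z$ be the matrix with these rows.

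For such a row vector $z$, the signal $zx(t)$ is $e_\lambda(t)$ times a polynomial along every trajectory. Hence $z$ annihilates $\cS$, and also $\cK_n(\mu)$ for $\mu\ne\lambda$. Put
\[
\cX=\cS+(\cV\cap\ker Z)=(\cS+\cV)\cap\ker Z .
\]
Let $\Omega$ be the form on $\cS+\cV$ given by \eqref{eq:limit} for $P=0$.

Summing the matrices of Lemma~\ref{lem:large} over the rows of $Z$ gives, for each $c>0$, a matrix $P_c$ with $U(P_c)\succeq M/2$ and $P_c[y]=c|Zy|^2$ on $\cV$. In particular $P_c$ is central. By Step 3, the corresponding solutions $P_c+\Lambda_T$ increase pointwise to $\Omega[x]+c|Zx|^2$ on $\cS+\cV$, and to $+\infty$ elsewhere. Thus $V\ge\Omega$ on $\cX$, and $V=+\infty$ off $\cX$.

Suppose that $P_0\prec\Omega$ on $\cX$. By Finsler's lemma, $P_0\prec\Omega+cZ^*Z$ on $\cS+\cV$ for some $c$. By monotonicity in $T$ and compactness of the unit sphere, $P_0\prec P_c+\Lambda_T$ for some $T$.

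\textbf{Step 5: Identification of $V$.}
For statements 1) and 2), it remains to show that $V\le\Omega$ on $\cX$ in the original time domain. Take $x\in\cS$ and $y\in\cV\cap\ker Z$, and decompose $y$ by \eqref{eq:split}.

If $\lambda$ is not an uncontrollable mode, then $y_\lambda$ is reachable, and we move it into $x$. This disposes of the exceptional point $-1$ of Step 1. Each remaining $y_\lambda$ lies in $\cK_b(\lambda)+\cI_{b+1}(\lambda)$ for all $b$, by the first two paragraphs of Step 4. By Lemma~\ref{lem:chains}, it is a sum of vectors in the spaces $\cK_b(\lambda)\cap\cI_b(\lambda)$.

Return to the original time domain. Add the slow trajectories of these vectors to a nearly optimal decaying trajectory from $x$. This gives $V(x+y)\le P^+[x]=\Omega[x+y]$, and proves 1) and 2).

For 3), let $\Pi$ be the orthogonal projector onto $\cX$. Apply 2) to $P_0=\Pi\Omega\Pi-\epsilon I+\epsilon^{-1}(I-\Pi)$ and let $\epsilon\downarrow0$. This gives $d^\star\ge\mathbb E[V(x_0)]$. The reverse inequality follows from $P[x]\le V(x)$. \hfill$\square$

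\section{Proofs of the results on storage functions}\label{sec:storage}

We use the classical Kalman--Yakubovich--Popov (KYP) lemma in the following form \cite[Th.~1.4, Th.~1.7]{Meg}. If $(A,B)$ is controllable and $M\succeq0$ on $\ker(F-\lambda E)$ for all $\lambda\in\T$, then $\cP\ne\emptyset$.

\subsection{Uncontrollable modes off the boundary}

\begin{lemma}\label{lem:ext}
Suppose that a storage function exists, and that $zF=\mu zE$ for a row vector $z\ne0$ and some $\mu\notin\T$. Then every central solution of the system restricted to $\ker z$ extends to an element of $\cP$.
\end{lemma}

\begin{proof}
Write $x=(x',\zeta)$ and $v=(v',\zeta)$ with $\zeta=zx$. Primes refer to the restricted system. After shifting $M$ by any extension of the given solution, the restricted system satisfies \eqref{eq:central}, and
\[
M[v]=|Lv'|^2+2\re(\bar\zeta gv')+\gamma|\zeta|^2 .
\]
Let $\mu^\sharp=-\bar\mu$ in CT and $\mu^\sharp=1/\bar\mu$ in DT. We show that $g$ vanishes on $\ker\Sigma'(\mu^\sharp)$.

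By Lemma~\ref{lem:rank}, $\Sigma'$ has its normal rank at $\mu^\sharp$. So every vector in this kernel is the value at $\mu^\sharp$ of a polynomial $p(s)=\sum_{j=0}^dp_js^j$ with $\Sigma'(s)p(s)\equiv0$. If $\mu^\sharp=\infty$, the value means $p_d$. In CT, let $w=p(\partial)\phi$ for a smooth $\phi$ supported in $(0,T)$. In DT, let $w(t)=p_{d-t}$ and $T=d+1$. Then $w$ is a trajectory of the restricted system with zero endpoint states and $Lw\equiv0$.

Adding $cw$ to a trajectory with $\zeta=e_\mu$ keeps its endpoints and changes its supply by $2\re\big(c\int_0^T\bar e_\mu gw\big)$. Since $c\in\C$ is arbitrary, \eqref{eq:diss} forces the integral to vanish. It equals $gp(-\bar\mu)\int\bar e_\mu\phi$ in CT and $\sum_t\bar\mu^tgp_{d-t}$ in DT. This proves the claim.

Therefore $g=\eta L+q(F'+\bar\mu E')$ in CT, and $g=\eta L+q(\bar\mu F'-E')$ in DT, for some row vectors $\eta,q$. Let $P[x]=-2\re(\bar\zeta qx')+a|\zeta|^2$. Then $U(P)$ has the same form as $M$, with $\eta L$ in place of $g$. Since $\mu\notin\T$, the coefficient of $|\zeta|^2$ can be set to any value by choosing $a\in\R$. The value $|\eta|^2$ gives $U(P)\succeq0$.
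\end{proof}

\subsection{Uncontrollable modes on the boundary}

Let $\cO$ be the ring of convergent complex power series in a real variable $\theta$. Adjoints are taken for real $\theta$. Let $H=H^*$ and $\mathcal D$ be matrices over $\cO$ with $d$ columns. We say that $(H,\mathcal D)$ satisfies the \emph{sign condition} if, for all $v\in\cO^d$, $k\ge0$ and $c\ne0$,
\begin{equation}\label{eq:sign}
\left.\begin{aligned}\mathcal Dv&=O(\theta^{k+1})\\ H[v]&=c\theta^k+O(\theta^{k+1})\end{aligned}\right\}
\ \Longrightarrow\ k\text{ is even and }c>0 .
\end{equation}

\begin{lemma}[Local factorization]\label{lem:factor}
If $(H,\mathcal D)$ satisfies the sign condition, then
\[
H=G^*G+\mathcal D^*\Delta+\Delta^*\mathcal D
\]
for some matrices $G,\Delta$ over $\cO$.
\end{lemma}

The proof is in Appendix~\ref{app:factor}. Continuity enters through the next lemma.

\begin{lemma}\label{lem:sign}
If there is a continuous storage function, then $(M,\,D-\mathrm i\theta\hE)$ satisfies the sign condition for every $\lambda\in\T$.
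\end{lemma}

\begin{proof}
Up to a scalar unit, $D-\mathrm i\theta\hE$ equals $D-\omega E$, where $\omega=\mathrm i\theta$ in CT and $\omega=\mathrm i\theta/(1-\mathrm i\theta/2)$ in DT. Let $v$ satisfy the premise of \eqref{eq:sign}, and expand $v=\sum_iv_i\omega^i$. Then $v_0,\dots,v_k$ is a chain.

The signals $\xi_i=e_\lambda\partial^i\phi$, with $0\le i\le k$ and $\deg\phi\le k$, are the trajectories of an autonomous system with one Jordan block. By \eqref{eq:arc}, this system has a continuous storage function for the supply rate $M[\sum_i\xi_iv_i]$.

Define the \emph{symbol} of a Hermitian form in $\xi$ to be its value at $(1,\omega,\dots,\omega^k)$ modulo $\theta^{k+1}$. Every form $\delta P$ has symbol zero. These forms have codimension $k+1$, because $\ker\delta$ has dimension $k+1$ for one Jordan block with eigenvalue on $\T$. The symbols of $|\xi_j|^2$ and $\im(\bar\xi_j\xi_{j+1})$ begin with $\theta^{2j}$ and $\theta^{2j+1}$, so the symbol map has rank $k+1$. Hence forms with equal symbols differ by some $\delta P$. There is thus a continuous storage function $h$ for the supply rate
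\[
c|\xi_j|^2\ \text{ if }k=2j,\qquad c\im(\bar\xi_j\xi_{j+1})\ \text{ if }k=2j+1 .
\]

Take $\phi=T^j\chi_T$, where $\chi=r^j(1-r)^j\chi_1$ and $\deg\chi_1\le k-2j$. Put $\psi=\chi^{(j)}$, and let $T\to\infty$ along a sequence with $e_\lambda(T)\to1$. By \eqref{eq:slow}, the two endpoint states converge. In the limit $\xi_j$ equals $a=\psi(0)$ and $b=\psi(1)$, respectively, and all other coordinates vanish.

If $k=2j$, take $\chi_1=1$. The supply is asymptotic to $cT\int_0^1|\psi|^2\,dr$ and is bounded below, so $c>0$.

If $k=2j+1$, then $\psi$ ranges over the span of the Legendre polynomials $\pi_j,\pi_{j+1}$ on $[0,1]$, and $(a,b)$ ranges over $\C^2$. The supply converges to
\[
c\im\int_0^1\bar\psi\psi'\,dr=\kappa\im(\bar ab).
\]
Here $\kappa\ne0$, since $\int\pi_{j+1}\pi_j'=0$ and $\int\pi_j\pi_{j+1}'\neq0$. Restricting $h$ to the $\xi_j$-axis, continuity gives $h(b)-h(a)\le\kappa\im(\bar ab)$ for all $a,b\in\C$. This is impossible, as in Example~\ref{ex:particle}.
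\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Proof of statement 1).}
We work over $\C$ and use induction on $n$. For a controllable system, Lemma~\ref{lem:sign} with $k=0$ gives the hypothesis of the KYP lemma. If there is an uncontrollable mode off $\T$, restrict $f$ to $\ker z$, and apply the induction hypothesis and Lemma~\ref{lem:ext}.

Now let $\lambda\in\T$ be an uncontrollable mode. Let $\xi$ be the coordinates of its generalized eigenspace in the uncontrollable part, and let $J$ be their dynamics matrix. Primes refer to the subsystem $\xi=0$, for which $F'-\lambda E'$ is onto. Hence $F'Y_1-E'Y_1J=Y_2$ can be solved for $Y_1$ for every $Y_2$, column by column in a basis where $J$ is triangular. A substitution $v'\mapsto v'-Y_1\xi$ therefore removes the coupling, so that
\[
E=\diag(E',I),\qquad F=\diag(F',J).
\]
Multiplying $D$ and $\hE$ on the left by an invertible matrix only changes $P$ in \eqref{eq:leibniz} by a congruence. We may thus assume that
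\[
\mathcal D:=D-\mathrm i\theta\hE=\diag(\mathcal D',\,N-\mathrm i\theta I),
\]
with $N$ nilpotent and $\mathcal D'(0)$ onto. By the induction hypothesis, we may also assume that the block of $M$ acting on $v'$ is $L^*L$.

Write $\equiv$ for equality modulo matrices $\mathcal D^*\Delta+\Delta^*\mathcal D$. Lemmas~\ref{lem:factor} and~\ref{lem:sign} give $M\equiv G^*G$ with $G=[G_1\;\,G_2]$. This relation is preserved when a left multiple of $\mathcal D$ is added to $G$. We use this freedom to make $G$ constant.

Let the columns of $\Xi(\theta)$ be an analytic basis of $\ker\mathcal D'(\theta)$. The matrices $G_1\Xi$ and $L\Xi$ have the same Gram matrix, so $\Theta=G_1\Xi(L\Xi)^\dagger$ is a partial isometry. For small real $\theta\ne0$ it is meromorphic and bounded, so it defines a matrix over $\cO$. Put
\[
\tilde G=\begin{bmatrix}\Theta^*\\I-\Theta\Theta^*\end{bmatrix}G .
\]
Then $\tilde G^*\tilde G=G^*G$. The first block column of $\tilde G$ agrees with $\left[\begin{smallmatrix}L\\0\end{smallmatrix}\right]$ on $\ker\mathcal D'$. Since $\mathcal D'$ has a right inverse over $\cO$, their difference is a left multiple of $\mathcal D'$. The second block column, say $\sum_kC_k\theta^k$, differs from the constant $\sum_kC_k(-\mathrm iN)^k$ by a left multiple of $N-\mathrm i\theta I$. Hence there is a constant matrix $\tilde L$ such that
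\[
Y:=M-\tilde L^*\tilde L\equiv0,\qquad Y_{11}=0 .
\]

It remains to show that $Y=\delta P$ for some Hermitian $P$. The second block row of $Y$ has the form
\[
(N^*+\mathrm i\theta I)\Delta_2(\theta)+\Gamma(\theta)(D-\mathrm i\theta\hE).
\]
Apply the linear map $\sum_kC_k\theta^k\mapsto\sum_k(\mathrm iN^*)^kC_k$. It fixes constants and annihilates the first term, which leaves
\[
[Y_{21}\;\,Y_{22}]=XD+N^*X\hE
\]
for a constant matrix $X=[X_1\;\,X_2]$. Since $Y$ is Hermitian, \eqref{eq:leibniz} gives $Y=\delta P$ with
\[
P=\begin{bmatrix}0&X_1^*\\X_1&\frac12(X_2+X_2^*)\end{bmatrix}.
\]
Thus $U(-P)=\tilde L^*\tilde L\succeq0$.

\textbf{Proof of statement 2).}
We return to real data and reverse time. In CT, replace $F$ by $-F$. In DT, first assume that $F$ is onto, exchange $E$ and $F$, and change basis in $v$. The solution set of the reversed system is $-\cP$, which is nonempty by 1).

Let $V_r$ be the function \eqref{eq:V} of the reversed system. By \eqref{eq:diss} and continuity,
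\begin{equation}\label{eq:Vr}
V_r(x)\ge f(x)-f(0).
\end{equation}
Since $V_r$ is homogeneous of degree two, the hypothesis gives $V_r(x)>S_0[x]$ for all $x\ne0$. Theorem~\ref{th:comp} yields $S\in-\cP$ with $S\succ S_0$.

If $F$ is not onto in DT, take a real $z\ne0$ with $zF=0$. By induction on $n$, the system restricted to $\ker z$ has a quadratic storage function $S'$ with $S'\succ S_0$ there. By density we can take $-S'$ central. Lemma~\ref{lem:ext} with $\mu=0$ extends it to a quadratic storage function $S$, which we can take real. Since $\delta(z^\tr z)\preceq0$, each $S+cz^\tr z$ with $c\ge0$ is also a storage function. It exceeds $S_0$ for large $c$. \hfill$\square$

\subsection{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{th:sharp}}

\textit{Proof of Corollary~\ref{cor:main}.}
The ``only if'' parts are clear. For 1) and 3), apply Theorem~\ref{th:main} with $S_0=0$ and $S_0=-\epsilon I$.

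For 2), let $f$ be convex, and hence continuous. The lines through the origin on which $f$ is constant form a subspace, and $f$ is invariant under translation by this subspace. Write $x=(x_1,x_2)$, where $x_2$ is the coordinate along it.

Consider the system with state $x_1$, input $(x_2,u)$ and the same $M$. The function $f=f(x_1)$ is a storage function for it. In DT this is the one-step case of \eqref{eq:diss}. In CT, approximate a trajectory by following \eqref{eq:sys} and resetting $x_2$ to its prescribed value at the points of a fine partition. The resets do not change $f$, so we can sum \eqref{eq:diss} and pass to the limit.

On each line through the origin of the $x_1$-space, $f$ is convex and nonconstant, so it exceeds $f(0)$ somewhere. Theorem~\ref{th:main} gives a positive definite quadratic storage function of $x_1$. This is a positive semidefinite one for \eqref{eq:sys}. \hfill$\square$

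\textit{Proof of Theorem~\ref{th:sharp}.}
Assume 2), and let $f\ge0$ be a continuous storage function. The time-reversed system is well defined and stabilizable, so $V_r$ is finite everywhere. By Theorems~\ref{th:main} and~\ref{th:comp}, $V_r$ is a limit of quadratic storage functions and is therefore one itself. By \eqref{eq:Vr} it is bounded below, and hence nonnegative. This is essentially the classical argument by the required supply \cite{W72}. The converse is proved in Appendix~\ref{app:counter}. \hfill$\square$

\section{Conclusion}\label{sec:concl}

For an arbitrary linear system in either time domain, the LMI tests for dissipativity are exact for continuous, for continuous positive definite, and for convex storage functions. For merely nonnegative storage functions, the uncontrollable part guarantees exactness if and only if it is antistable. The comparison theorem behind these results requires only that the Riccati inequality be solvable. It shows that the Lagrange dual of LQR always computes the optimal cost with relaxed endpoints.

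\appendices

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

The hypothesis and the conclusion are unchanged by invertible row operations on $\mathcal D$ and by changes of basis over $\cO$. By the Smith form, we may assume that
\[
\mathcal Dv=(\theta^{n_1}v_1,\dots,\theta^{n_r}v_r).
\]
We use induction on $r+\sum_in_i$.

\textit{Case 1: $r=0$.} If $H\ne0$, write $H=\theta^kH_1$ with $H_1(0)\ne0$, and choose a constant $v$ with $H_1(0)[v]\ne0$. By \eqref{eq:sign}, $H[v]=\sigma^2$ for a real series $\sigma$ of order $k/2$. The row $g=v^*H/\sigma$ has entries in $\cO$, and
\[
(H-g^*g)[w]=H\big[w-v\,(v^*Hw)/H[v]\big].
\]
The vector on the right has entries in $\cO$. So $H-g^*g$ satisfies the sign condition, and it has smaller rank. Repeating this step gives $H=G^*G$.

\textit{Case 2: some $n_i=0$.} Apply the induction hypothesis on the submodule $v_i=0$, and insert a zero column in $G$ and a zero row and column in $\Delta$. The remaining error is supported in row and column $i$. It therefore has the form $\mathcal D^*\Delta+\Delta^*\mathcal D$.

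In the remaining cases $\mathcal D(0)=0$, so \eqref{eq:sign} gives $H(0)\succeq0$.

\textit{Case 3: some $n_i=1$.} Put coordinate $i$ last, and let $G'$ be a factor obtained by induction on the submodule $v_i=0$. The leading block of $H(0)$ is $G'(0)^*G'(0)$. Since $H(0)\succeq0$, there are a constant column $\eta$ and a scalar $\gamma$ such that $G=\left[\begin{smallmatrix}G'&\eta\\0&\gamma\end{smallmatrix}\right]$ satisfies $H(0)=G(0)^*G(0)$. The remaining error is supported in row and column $i$ and is divisible by $\theta$. Again it has the required form.

\textit{Case 4: $r\ge1$ and all $n_i\ge2$.} Let $\Pi$ be the orthogonal projector onto the range of $H(0)$, and put
\[
\Upsilon=\theta\Pi+(I-\Pi),\qquad\Upsilon'=\Pi+\theta(I-\Pi),
\]
so that $\Upsilon\Upsilon'=\theta I$. By \eqref{eq:sign} with $k=1$, we have $H[v]=O(\theta^2)$ for all constant $v\in\ker H(0)$. Hence
\[
H_1=\Upsilon H\Upsilon/\theta^2,\qquad\mathcal D_1=\mathcal D\Upsilon/\theta^2
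\]
have entries in $\cO$. They satisfy the sign condition, by \eqref{eq:sign} applied to $\Upsilon v$ and $k+2$.

Since $\mathcal D_1\Upsilon'=\mathcal D/\theta$, the Cauchy--Binet formula shows that the Smith exponents of $\mathcal D_1$ sum to at most $\sum_in_i-r$. Let $G_1,\Delta_1$ be given by the induction hypothesis, and put $G=G_1\Upsilon'$. From $H=\Upsilon'H_1\Upsilon'$ we get
\[
H=G^*G+(\mathcal D/\theta)^*\Delta_1\Upsilon'+\Upsilon'\Delta_1^*(\mathcal D/\theta).
\]
At $\theta=0$ this reads $H(0)=G(0)^*G(0)$. So $\Upsilon'(0)=\Pi$ is a left multiple of $G(0)$, and $\Delta_1\Upsilon'=\Theta G+\theta\Delta_2$ for some $\Theta,\Delta_2$ over $\cO$. With $\tilde G=G+\Theta^*\mathcal D/\theta$,
\[
H=\tilde G^*\tilde G+\mathcal D^*\Delta_2+\Delta_2^*\mathcal D-\mathcal D^*\Theta\Theta^*\mathcal D/\theta^2 .
\]
Since $\mathcal D/\theta^2$ has entries in $\cO$, we can take $\Delta=\Delta_2-\frac12\Theta\Theta^*\mathcal D/\theta^2$. \hfill$\square$

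\section{The counterexamples for Theorem~\ref{th:sharp}}\label{app:counter}

Let $\mu$ be an eigenvalue of $A_u$ that is stable or lies on $\T$. Take an autonomous state $x_u$ with dynamics $A_u$. Add a state $y\in\C^2\cong\R^4$ with $\dot y=u$ or $y(t+1)=u(t)$. The uncontrollable part of this real system is $A_u$.

Let $z$ be a nonzero linear function of $x_u$ with $z(t)=e_\mu(t)z(0)$, chosen real if $\mu$ is real. Fix $\lambda\in\T\setminus\{\mu,\bar\mu\}$, and define $d=(d_1,d_2)$ by
\[
d_1=\begin{cases}u_1+\bar\mu y_1&\text{(CT)}\\\bar\mu u_1-y_1&\text{(DT)},\end{cases}
\qquad d_2=u_2-\lambda y_2 .
\]
Then $\delta(\bar zy_1)=\bar zd_1$ and $\delta|y_2|\le|d_2|$. In CT, such inequalities hold almost everywhere along trajectories.

\subsection{Supply rates and storage functions}

\textit{Case $\mu\in\T$.} Let
\[
\begin{aligned}
M[v]&=\delta|y_1-y_2|^2+\tfrac52\re(\bar zd_1)+|d|^2+|z|^2,\\
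f&=|y_1-y_2|^2+\tfrac54\big(\re(\bar zy_1)+|z||y_2|\big)+|z|^2 .
\end{aligned}
\]
The term in parentheses is at least $-|z||y_1-y_2|$, so $f\ge0$. Since $|z|$ is constant and $\frac54\sqrt2<2$,
\[
\delta f-M[v]\le\tfrac54|z|(|d_1|+|d_2|)-|d|^2-|z|^2\le0 .
\]

\textit{Case $\mu$ stable.} With $\rho=\max\{|y_1|-|y_2|,0\}$ and $b,\gamma>0$, let
\[
\begin{aligned}
M[v]&=\delta|y_1-y_2|^2+\re(\bar zu_1)+\gamma(|d|^2+|z|^2),\\
f&=|y_1-y_2|^2-\rho^2+b|z||y_2| .
\end{aligned}
\]
Again $f\ge0$. Let $\hat\rho$ be $\rho$ in CT and the next value of $\rho$ in DT. In CT, $\delta(\rho^2)\ge2\rho(|\re\mu|\rho-\sqrt2|d|)$. In DT, $\rho\le|\mu|\hat\rho+\sqrt2|d|$. In both cases there are constants $c,C>0$, depending only on $\mu$, with
\[
\begin{gathered}
\delta(\rho^2)\ge c\hat\rho^2-C|d|^2,\qquad|u_1|\le C(\hat\rho+|y_2|+|d|),\\
\delta(|z||y_2|)\le-c|z||y_2|+|z||d| .
\end{gathered}
\]
For $b=C/c$, these bounds give
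\[
\begin{aligned}
\delta f-M[v]\le{}&-c\hat\rho^2+C|z|\hat\rho+C|d|^2\\
&+(b+C)|z||d|-\gamma(|d|^2+|z|^2).
\end{aligned}
\]
The right-hand side is nonpositive for large $\gamma$.

In both cases, $f$ is a locally Lipschitz nonnegative storage function.

\subsection{No nonnegative quadratic storage function exists}

Suppose that one exists. Minimizing it over $x_u$ with $z$ fixed gives another, which depends only on $(y,z)$. Write it as
\[
S=|y_1-y_2|^2+S_1(y)+\beta(y,z)+S_2(z),
\]
where $S_1,S_2$ are real quadratic forms and $\beta$ is real bilinear.

We first show that $S_1=0$. For $z=0$ we have $\delta S_1\le\gamma|d|^2$, with $\gamma=1$ in the first case. Neither component of $y$ has a stable mode when $d=0$, so every $y$ can be reached from $0$ with $\int|d|^2$ arbitrarily small. Hence $S_1\le0$. Every $(0,y_2)$ can also be steered to $0$ at arbitrarily small cost, so $S_1(0,y_2)\ge0$. Moreover, $S\ge0$ gives $S_1\ge0$ on the diagonal $y_1=y_2$. A negative semidefinite form that vanishes on two complementary subspaces is zero.

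Two facts follow. Since $S\ge0$, the form $\beta$ vanishes when $y_1=y_2$. Also, for $d=0$ and fixed $z$, the nonnegative quantity $M[v]-\delta S$ is affine in $(y,u)$, so its linear part vanishes.

If $\mu\in\T$, the second fact says that $\beta$ is constant along motions with $d=0$. As $\lambda\notin\{\mu,\bar\mu\}$, averaging over time shows that $\beta$ does not depend on $y_2$. By the first fact, $\beta=0$. The input $d=(-z,0)$ now gives $\delta S_2\le-\frac12|z|^2$. This is impossible along a motion with constant $|z|\ne0$.

If $\mu$ is stable, the second fact says that $\delta\beta=\re(\bar zu_1)$ whenever $d=0$. For $\mu\ne0$, take a motion with $d=0$, $y_2=0$ and $\bar zu_1\equiv1$. Then $|z||y_1|$ is constant, so $\beta$ is bounded, which contradicts $\delta\beta=1$. For $\mu=0$ in DT, take $y=0$ and $u_2=0$. Then $d=0$ and $\delta\beta=0$, while $\re(\bar zu_1)$ is arbitrary. This is again a contradiction. \hfill$\square$

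\end{document}
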